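# A SHORT PROOF OF THE DIRECTIONAL IMPLICIT FUNCTION THEOREM FOR CONTINUOUS QUASIDIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## PREFACE

This paper derives the directional implicit function theorem of Demidova and Demyanov from an elementary identity and one application of Brouwer's theorem. The proof also bounds the solution explicitly.

The functions are assumed continuous in the unknown. The original proof uses this assumption tacitly, and an example shows that the theorem is false without it.

## 1. INTRODUCTION

Our purpose is to simplify the proof of the main result of [1], which solves a nonsmooth system $f(x,y)=0$ for $y$ as $x$ moves along a ray.

We begin with the terminology, which comes from [2]. A real function $\phi$ on Euclidean space $E_k$ is *quasidifferentiable* at $z$ if its one-sided directional derivatives there exist and have the form

$$\frac{\partial\phi(z)}{\partial p}=\max_{v\in\underline\partial\phi(z)}(v,p)+\min_{w\in\overline\partial\phi(z)}(w,p)\qquad\forall p\in E_k ,$$

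with $\underline\partial\phi(z)$ and $\overline\partial\phi(z)$ convex and compact. Any such pair of sets is a *quasidifferential*, and we fix one for each function. We write $S_r=\{\tau\in E_n\mid\|\tau\|\le r\}$.

The proof in [1] applies Kakutani's theorem to a multivalued mapping made from inverse matrices. The only result quoted in our proof is the single-valued case of that theorem.

**Brouwer's theorem** [3]. *Every continuous mapping of $S_r$ into itself has a fixed point.*

The devices used below have earlier sources. Halkin [4] obtained implicit functions from Brouwer's theorem when the approximation is linear (see also [5, Theorem 3.4]). Convex sets of nonsingular matrices underlie Clarke's inverse function theorem [6]. Our identity (5) is a mean value formula in the spirit of [7], and we prove it directly by freezing one element of a quasidifferential at a time, as is done in [8, proof of Theorem 3.2]. Normalizing a vector field to find a zero is classical (see, e.g., [9, Section 9.1]); here it does the work of the Poincaré–Bohl homotopy without degree theory. Our contribution is to combine these devices into a short proof.

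A later version of [1] appeared as [10], and related implicit function problems are treated in [11]. We have not seen the full text of these two papers, so our comparisons refer to [1].

## 2. THE IMPLICIT FUNCTION THEOREM

Let $f=(f_1,\dots,f_n)$ depend on $z=[x,y]\in E_m\times E_n$, vanish at $z_0=[x_0,y_0]$, and have components that are quasidifferentiable at $z_0$. Fix $g\in E_m$ and $q_0\in E_n$. For $\alpha>0$ and $\tau\in E_n$ put

$$F_\alpha(\tau)=\frac1\alpha f\bigl(x_0+\alpha g,\ y_0+\alpha(q_0+\tau)\bigr),\qquad h(\tau)=\frac{\partial f(z_0)}{\partial[g,\,q_0+\tau]} .$$

As in [1], we require that $q_0$ solve the first-order system,

$$h(0)=0, \tag{1}$$

and that the first-order approximation be uniform near $q_0$: for some $\delta>0$,

$$\rho(\alpha)\equiv\sup_{\tau\in S_\delta}\|F_\alpha(\tau)-h(\tau)\|\xrightarrow[\alpha\to+0]{}0 . \tag{2}$$

We also require that

$$F_\alpha\ \text{be continuous on } S_\delta\ \text{for all small }\alpha>0 . \tag{3}$$

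This holds whenever $f$ is continuous in $y$ near $z_0$. It is not listed in [1], but is used there when a mapping built from the remainder $F_\alpha-h$ is declared upper-semicontinuous. Example 1 below shows that it cannot be dropped.

Write $p=[g,q_0]$, and denote by $v_2$ the last $n$ coordinates of a vector $v\in E_{m+n}$. For $\varepsilon\ge0$ let

$$\underline R_{i\varepsilon}=\Bigl\{v\in\underline\partial f_i(z_0)\Bigm|(v,p)\ge\max_{u\in\underline\partial f_i(z_0)}(u,p)-\varepsilon\Bigr\},$$

$$\overline R_{i\varepsilon}=\Bigl\{w\in\overline\partial f_i(z_0)\Bigm|(w,p)\le\min_{u\in\overline\partial f_i(z_0)}(u,p)+\varepsilon\Bigr\}.$$

Let $M_\varepsilon$ consist of the $n\times n$ matrices whose $i$-th row, for each $i\in1:n$, is $(v_2+w_2)^T$ with $v\in\underline R_{i\varepsilon}$ and $w\in\overline R_{i\varepsilon}$. The sets $\underline R_{i\varepsilon}$ and $\overline R_{i\varepsilon}$ are nonempty, convex and compact, and hence so is $M_\varepsilon$.

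Given $\varepsilon>0$, choose $\delta_1\in(0,\delta]$ with $d\delta_1\le\varepsilon$, where $d$ is the largest diameter of the sets $\underline\partial f_i(z_0)$, $\overline\partial f_i(z_0)$. We claim that

$$\text{for every }\tau\in S_{\delta_1}\text{ there is an }A\in M_\varepsilon\text{ with} \tag{4}$$

$$h(\tau)=A\tau . \tag{5}$$

To see this, fix $i$. Let $v,w$ attain the maximum and the minimum in the derivative of $f_i$ in the direction $p$, and let $v',w'$ do so in the direction $p'=[g,q_0+\tau]$. Since $(v-v',p')\le0$ and $(w'-w,p')\le0$,

$$(v-v',p)\le(v_2'-v_2,\tau)\le\varepsilon,\qquad (w'-w,p)\le(w_2-w_2',\tau)\le\varepsilon .$$

Thus $v,v'\in\underline R_{i\varepsilon}$ and $w,w'\in\overline R_{i\varepsilon}$. The optimality of the four vectors also gives

$$(v_2,\tau)\le(v',p')-(v,p)\le(v_2',\tau),$$

$$(w_2',\tau)\le(w',p')-(w,p)\le(w_2,\tau).$$

The middle terms add up to $h_i(\tau)-h_i(0)=h_i(\tau)$. Hence $h_i(\tau)=(a_i,\tau)$ for some $a_i$ on the segment joining $v_2+w_2'$ to $v_2'+w_2$. By convexity of $\underline R_{i\varepsilon}$ and $\overline R_{i\varepsilon}$, the matrix with rows $a_i^T$ belongs to $M_\varepsilon$. This proves the claim.

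**Theorem 1.** *Assume (1)–(3), and suppose that for some $\varepsilon>0$*

$$\min_{A\in M_\varepsilon}\det A>0 . \tag{6}$$

*Then for every sufficiently small $\alpha>0$ there is a $\tau(\alpha)\in E_n$ such that*

$$f\bigl(x_0+\alpha g,\ y_0+\alpha(q_0+\tau(\alpha))\bigr)=0,\qquad\|\tau(\alpha)\|\le\rho(\alpha)/c ,$$

*where $c=\min\{\|Au\|\mid A\in M_\varepsilon,\ \|u\|=1\}>0$.*

**Proof.** The number $c$ is positive by (6) and compactness. Fix any $B\in M_\varepsilon$. Let $\alpha$ be so small that $F_\alpha$ is continuous on $S_\delta$ and $r=\rho(\alpha)/c\le\delta_1$.

Suppose that $F_\alpha$ has no zero in $S_r$. Then $r>0$, because $\rho(\alpha)\ge\|F_\alpha(0)\|$ by (1). By Brouwer's theorem the mapping

$$\tau\mapsto-r\,\frac{B^{-1}F_\alpha(\tau)}{\|B^{-1}F_\alpha(\tau)\|}$$

has a fixed point $\tau\in S_r$. At this point $\|\tau\|=r$ and $F_\alpha(\tau)=-\lambda B\tau$ for some $\lambda>0$. Take $A$ as in (4)–(5). The matrix $(A+\lambda B)/(1+\lambda)$ lies in the convex set $M_\varepsilon$, so

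$$cr=\rho(\alpha)\ge\|h(\tau)-F_\alpha(\tau)\|=\|(A+\lambda B)\tau\|\ge(1+\lambda)\,cr ,$$

which is impossible. Hence $F_\alpha$ has a zero $\tau(\alpha)\in S_r$. Q.E.D.

**Corollary.** *Under the hypotheses of Theorem 1 there are an $\alpha_0>0$ and a function $y(\alpha)$ such that*

$$f(x_0+\alpha g,\,y(\alpha))=0\quad\forall\alpha\in[0,\alpha_0],\qquad y(0)=y_0,\qquad y'_+(0)=q_0 .$$

Indeed, put $\tau(0)=0$ and $y(\alpha)=y_0+\alpha(q_0+\tau(\alpha))$. By (2) and the bound in the theorem, $\tau(\alpha)\to0$ as $\alpha\to+0$.

**Remark 1.** The argument of [1] writes $F_\alpha(\tau)=A\tau+r(\alpha,\tau)$, with $A$ in a set $M(\tau)$ that varies with $\tau$ and a remainder that includes a second error term coming from $h$. It then applies Kakutani's theorem to $\tau\mapsto M^{-1}(\tau)r(\alpha,\tau)$. This calls for upper-semicontinuity, an invariant ball and convex values.

The last property is not checked in [1], and it does not follow from convexity of a set of matrices with positive determinant. For instance, the matrices with rows $(1,-b,0)$, $(0,1,-a)$, $(0,0,1)$, where $|a|,|b|\le1$, have determinant 1. Their inverses carry $(0,0,1)$ to the points $(ab,a,1)$, which form a nonconvex set.

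None of these three verifications arises above. The identity (5) is exact and is used at a single point, so the dependence of $A$ on $\tau$ is irrelevant.

## 3. THE INVERSE FUNCTION THEOREM

We turn to the system $x+\phi(y)=0$, where $x,y\in E_n$ and $\phi=(\phi_1,\dots,\phi_n)$. Let $[x_0,y_0]$ be a solution, let the $\phi_i$ be quasidifferentiable at $y_0$, and let $e_i$ be the $i$-th coordinate vector. Then $f_i(x,y)=x^{(i)}+\phi_i(y)$ has the quasidifferential

$$\bigl[\{e_i\}\times\underline\partial\phi_i(y_0),\ \{0\}\times\overline\partial\phi_i(y_0)\bigr].$$

The matrices of $M_\varepsilon$ therefore have $i$-th row $(v+w)^T$, where $v$ maximizes $(\cdot,q_0)$ on $\underline\partial\phi_i(y_0)$ to within $\varepsilon$, and $w$ minimizes it on $\overline\partial\phi_i(y_0)$ to within $\varepsilon$. The Corollary now reads as follows.

**Theorem 2.** *Let $\phi$ be continuous near $y_0$ and let $\partial\phi(y_0)/\partial q_0=-g$. Suppose that $[\phi(y_0+\alpha q)-\phi(y_0)]/\alpha$ converges as $\alpha\to+0$, uniformly for $q$ near $q_0$, and that (6) holds for some $\varepsilon>0$. Then there are an $\alpha_0>0$ and a function $y(\alpha)$ such that*

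$$x_0+\alpha g+\phi(y(\alpha))=0\quad\forall\alpha\in[0,\alpha_0],\qquad y(0)=y_0,\qquad y'_+(0)=q_0 .$$

In particular $y(\alpha)$ is continuous at $\alpha=0$. Theorem 2 of [1] calls this function continuous without qualification. We do not claim continuity on all of $[0,\alpha_0]$, since Example 2 shows that it can be unattainable.

**Remark 2.** In both theorems it is enough to check (6) for $\varepsilon=0$, a fact stated in [1] for polytopes. Suppose that each $M_{1/k}$, $k=1,2,\dots$, contains a matrix with nonpositive determinant. Along a subsequence, the vectors generating the rows converge to points of $\underline R_{i0}$ and $\overline R_{i0}$, so $M_0$ also contains such a matrix. Thus (6) for $\varepsilon=0$ implies (6) for some $\varepsilon>0$.

We close with the two examples concerning continuity. Neither is needed for the proofs.

**Example 1.** We show that Theorem 1 fails without (3), even if the $f_i$ are quasidifferentiable everywhere. For a bounded mapping $T:E_n\to E_n$, define $f$ on $E_1\times E_n$ by

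$$f(x,y)=y-x^2\,T(y/x^2)\quad(x\ne0),\qquad f(0,y)=y .$$

Take $z_0=0$, $g=1$, $q_0=0$. Since $f(x,y)=y+O(x^2)$, we may use the quasidifferentials $[\{[0,e_i]\},\{0\}]$. Then $h(\tau)=\tau$, $M_\varepsilon=\{I\}$ and $\rho(\alpha)=O(\alpha)$, so (1), (2) and (6) hold. For $\alpha>0$, the equation $f(\alpha,y)=0$ says precisely that $y/\alpha^2$ is a fixed point of $T$.

Now let $n=2$. Choose a smooth function $\beta:E_1\to[0,1]$ that vanishes outside $[\frac12,2]$ and has $\beta(1)=1$. Put $T(u)=(t(u),t(u)^2)$, where

$$t(u)=1-\beta\bigl(u^{(2)}/(u^{(1)})^2\bigr)\quad\text{if }u^{(1)}\ne0,\qquad t(u)=1\quad\text{if }u^{(1)}=0 .$$

A fixed point of $T$ would lie on the parabola $u^{(2)}=(u^{(1)})^2$. But $T$ sends the origin to $(1,1)$ and every other point of this parabola to the origin. Hence $f(\alpha,y)=0$ has no solution for any $\alpha>0$.

It remains to check quasidifferentiability. The mapping $T$ is smooth away from the origin, and on each ray from the origin it equals $T(0)$ near the origin. Thus $f$ is smooth where $x\ne0$ and $y\ne0$. Its derivative in a direction $[g,q]$ is $q$ at the points $[0,y]$, and is $q-2xg\,T(0)$ at the points $[x,0]$ with $x\ne0$. These derivatives are linear in the direction, so both components of $f$ are quasidifferentiable everywhere.

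The same construction explains why a fixed point theorem appears in the proof. Let $T$ be any continuous mapping of $S_1$ into itself, extended to $E_n$ by first projecting onto $S_1$. Then (3) holds, and Theorem 1 yields a fixed point of $T$. Every proof of Theorem 1 therefore also proves Brouwer's theorem.

**Example 2.** Let $n=1$, $x_0=y_0=0$, $g=-1$, $q_0=1$, and

$$\phi(y)=y+2y^2\sin(1/y)\quad(y\ne0),\qquad\phi(0)=0 .$$

This function is differentiable everywhere, and the hypotheses of Theorem 2 hold with $M_\varepsilon=\{1\}$. Suppose that a solution of $\phi(y(\alpha))=\alpha$ with $y(0)=0$ and $y'_+(0)=1$ were continuous on $[0,\alpha_0]$. Being injective, it would be strictly increasing, and so would its inverse $\phi$ on $[0,y(\alpha_0)]$. This is impossible, since $\phi'(1/(2\pi k))=-1$ for all positive integers $k$.
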